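# Learning Hidden Markov Models from Non-sequence Data with a Single Initial Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Schneider showed that a Markov chain can be learned from sets of snapshots taken at unknown geometric times, provided that the initial distribution varies randomly from set to set. We ask what can be learned if it does not vary at all. In our model every set starts from the same unknown distribution. Only the speed of the process differs between sets, and both the speeds and their distribution are unknown.

We show that the chain can still be learned, and we find the exact set size required. Consider chains with $m\ge3$ states that satisfy a rank condition and have three suitable zero parameters. Sets of size $n$ identify all such chains, up to the direction of time, if and only if $(n-2)(m-1)\ge4$ and at least $m+2$ speeds occur. In particular, three snapshots per set suffice exactly when there are at least five states. Knowing the support of the initial distribution settles the direction of time. We give a moment-based algorithm that uses polynomially many operations, converges at the parametric rate, and extends to hidden Markov models. With Poisson times in place of geometric times, no fixed set size suffices.

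## 1 Introduction

Many dynamic processes can be observed only once per individual. A cell is destroyed by the measurement, or a patient is examined a single time at an unknown stage of a disease. The data then consist of unordered sets of snapshots, one set per experiment or cohort. Early methods for learning dynamics from such data were based on likelihood maximization [7, 15].

Huang and Schneider [8] gave a method with formal guarantees. They assume that each set draws its own initial distribution from a Dirichlet law centered at the stationary distribution, and that all observation times follow one geometric law. The data then form a topic model, to which tensor decomposition [1] applies. All the information about the dynamics comes from the variation in initial distributions, which must cover the state space.

That variation is not always available. Every culture may be grown from the same cell type, and every patient starts out healthy. A change of temperature or dose may instead change how fast the process runs. This suggests reversing the roles of the two ingredients in [8]: *can the dynamics be learned if the initial distribution is fixed and the speed varies, in an unknown way, between sets?*

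We show that it can. With geometric times, the distribution of a snapshot is a rational function of the speed, as is familiar from PageRank [3]. The distributions of the different sets therefore lie on a *rational normal curve*. We recover this curve from a single moment tensor, without estimating the speeds, and then read the chain off the curve. The result holds for every model satisfying our assumptions, not only for generic ones.

Several earlier results are related. Barsotti et al. [2] learn a chain with known zeros from observations at unknown times, but they observe an ordered subsequence of a trajectory. Lo and Khoo [11] recover piecewise linear curves from third moments. Our moment tensor is a Hankel tensor [12] in an unknown basis, and our tool for finding that basis is a Koszul flattening. For cubics in five variables this flattening is due to Ottaviani [14], and Oeding and Ottaviani [13, Remark 5.5] observed that it produces the rational quartic through seven general points. Koszul flattenings also decompose overcomplete tensors with generic components [9]. Our Theorem 1 shows that one flattening recovers the curve in every dimension and for every positive measure with enough support points. To our knowledge neither that theorem nor the learning problem has appeared before.

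Section 2 gives the tensor result. Section 3 presents the generative process, the algorithm and the guarantees. Section 4 works out two examples, and Section 5 concludes. All proofs are in the appendices.

## 2 Tensors on a Rational Normal Curve

Throughout, $m\ge3$ and $d:=m-1$. We write $\mathcal P_k$ for the real polynomials of degree at most $k$. Let
$$v(s):=(1,s,\dots,s^d)^\top,\qquad v(\infty):=(0,\dots,0,1)^\top,$$
with coordinates numbered $0,\dots,d$. Given an invertible real matrix $W$, put $y(s):=Wv(s)$. The lines spanned by $y(s)$, $s\in\mathbb R\cup\{\infty\}$, form a *rational normal curve* $C$ in projective space. Topologically, $C$ is a circle. Let $I_2(C)$ be the space of quadratic forms vanishing on it. We use two classical facts [5, Lectures 1 and 10].

* **(F1)** The common zero set of $I_2(C)$ is $C$. For $W=I$, the forms $z_iz_{j+1}-z_jz_{i+1}$ with $0\le i<j<d$ span $I_2(C)$.
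* **(F2)** The projective transformations preserving $C$ are exactly those induced by Möbius transformations of $s$, acting through the irreducible $m$-dimensional representation of $GL_2$.

We consider symmetric tensors of the form
$$M=\int y(s)^{\otimes n}\,d\omega(s),\tag{1}$$
where $n\ge2$ and $\omega$ is a positive measure on $\mathbb R$ with finite moments up to order $nd$. Both $W$ and $\omega$ are unknown, and the goal is to find $C$. For $n=3$ and continuous $\omega$, Gaussian quadrature writes $M$ as a sum of $\lceil(3m-2)/2\rceil$ cubes. This exceeds the $m$ components allowed in [1]. It just meets Kruskal's uniqueness condition [10] for even $m$ and misses it for odd $m$. We will not decompose $M$ at all.

For a vector $z$ and a skew-symmetric matrix $X$, let
$$(z\wedge X)_{ijk}:=z_iX_{jk}+z_jX_{ki}+z_kX_{ij}.$$
Let $\mathcal K(M)$ be the space of skew-symmetric matrices of linear forms, $X_{jk}(z)=\sum_lX_{jkl}z_l$, that solve the linear system
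$$\sum_l\big(X_{jkl}M_{il\alpha}+X_{kil}M_{jl\alpha}+X_{ijl}M_{kl\alpha}\big)=0\tag{2}$$
for all $i,j,k$ and all index strings $\alpha$ of length $n-2$. Let $\mathcal Q(M)$ be the span of the quadratic forms $(z\wedge X(z))_{ijk}$ with $X\in\mathcal K(M)$.

**Theorem 1.** *Every tensor of the form (1) satisfies $I_2(C)\subseteq\mathcal Q(M)$. If $(n-2)(m-1)\ge4$ and the support of $\omega$ has at least $m+2$ points, then*
$$\mathcal Q(M)=I_2(C),$$
*and $M$ has no representation (1) on any other rational normal curve.*

The proof is in Appendix A.

## 3 Learning from a Single Initial Distribution

We first treat chains whose states are observed, and then reduce hidden Markov models to that case.

### 3.1 First-order Markov Models

Let $P$ be an $m\times m$ transition matrix with $\mathbf 1^\top P=\mathbf 1^\top$, let $L:=I-P$, and let $\mu$ be the initial distribution. As a running example, take the cycle $1\to2\to3\to1$ given by
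$$P=\begin{pmatrix}0&0&1/4\\1&3/4&0\\0&1/4&3/4\end{pmatrix},\qquad\mu=e_1.\tag{3}$$
After a geometric number of steps with mean $\theta$, the state has distribution
$$\frac{(1,\ 2z,\ z^2)^\top}{(1+z)^2},\qquad z=\frac{2\theta}{4+\theta}.\tag{4}$$
One large set reveals one point of this conic, and five sets with different speeds reveal the whole conic. The initial distribution is one of the two points where the conic meets the boundary of the simplex. We will see that the conic and this point determine $P$, and that many small sets can replace the five large ones.

In general, we observe $N$ independent sets, each generated as follows.

* Draw a speed $\theta\sim\rho$, where $\rho$ is an unknown distribution on $(0,\infty)$. Put $r:=1/(1+\theta)$.
* For $i=1,\dots,n$, independently:
  * Draw a time $t_i$ with $\Pr(t_i=t)=r(1-r)^t$, $t=0,1,2,\dots$
  * Draw a state indicator $x_i\in\{e_1,\dots,e_m\}$ from $P^{t_i}\mu$.

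Only the $x_i$ are observed. Starting the clock at $1$, as in [8], amounts to replacing $\mu$ by $P\mu$. We use the following assumptions.

* **(B.1)** $P$ is irreducible, and $\mu,P\mu,\dots,P^{m-1}\mu$ are linearly independent.
* **(B.2)** There are three zeros, in unknown positions: (i) $P_{ii}=0$ for some $i$; (ii) $P_{ij}=0$ for some $i\ne j$ with $\mu_i>0$; (iii) $\mu_i=0$ for some $i$.
* **(B.3)** The support of $\rho$ has at least $m+2$ points.

We call $(P,\mu)$ *admissible* if B.1 and B.2 hold. Without the independence in B.1, the data would depend only on the restriction of $P$ to a proper subspace. The moments have the structure needed in Section 2:

**Theorem 2.** *Assume B.1. Given $\theta$, each snapshot has distribution*
$$p(\theta):=(I+\theta L)^{-1}\mu=\frac{Wv(\theta)}{q(\theta)},\qquad q(\theta):=\det(I+\theta L),\tag{5}$$
*where $W$ is invertible and $q$ has degree $d$ and is positive on $[0,\infty)$. Hence $M_n:=\mathbb E[x_1\otimes\cdots\otimes x_n]$ has the form (1), with $d\omega=d\rho/q^n$.*

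The proof is in Appendix B. Note that $M_n$ is the full probability table of one set.

Assumption B.2 is there because three substitutions leave $p(\theta)$ unchanged:

| Substitution | New $L$ | New $\mu$ | New $\theta$ |
|---|---|---|---|
| slow down | $cL$ | $\mu$ | $\theta/c$ |
| add restarts | $L+b(I-\mu\mathbf 1^\top)$ | $\mu$ | $\theta/(1-b\theta)$ |
| start later | $L(I+aL)^{-1}$ | $p(a)$ | $\theta-a$ |

For $c<1$, $b>0$ and $a>0$, they destroy zeros (i), (ii) and (iii), respectively. Using a zero to remove such an ambiguity is an idea from [8, Theorem 2], where one zero determines $r$. Here three zeros leave at most a binary choice.

**Theorem 3.** *Assume B.1–B.3 and $(n-2)(m-1)\ge4$.*

* *At most one other admissible pair $(P',\mu')$ produces the same $M_n$, whatever its speed distribution.*
* *If such a pair exists, it traverses the same curve in the opposite direction, and $\mu'_i=0<\mu_i$ for some $i$. In particular, $M_n$ and the support of $\mu$ determine $(P,\mu)$.*
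* *Algorithm 1 returns at most two pairs, one of which is $(P,\mu)$. It uses $\mathrm{poly}(m)$ arithmetic operations and comparisons, one square root, and the real roots of one polynomial of degree less than $m^2$.*

---

**Algorithm 1** Learning a Markov chain from a single initial distribution

**input** $M_n$, marginalized to order $4$ if $n>4$, and its marginal $M_2$.

**output** A list of at most two pairs $(P,\mu)$.

1. Solve (2) and compute $\mathcal Q:=\mathcal Q(M_n)$, viewed as a space of symmetric matrices.
2. Compute $\mathfrak g:=\{B:\operatorname{tr}B=0,\ B^\top Q+QB\in\mathcal Q\text{ for all }Q\in\mathcal Q\}$. Pick linearly independent $B,B'\in\mathfrak g$ with $\operatorname{tr}B^2=\operatorname{tr}B'^2=0$, and a nonzero $u\in\ker B'$. Set $\tilde y(s):=\sum_{k=0}^ds^kB^ku/k!$.
3. Pick $s_0\in\{0,\dots,md\}$ such that $\tilde y(s_0)$ has no zero entry. Replace $\tilde y(s)$ by $s^d\tilde y(s_0+1/s)$, and write the result as $\tilde Wv(s)$. Find the distinct real roots $s_1<\dots<s_k$ of $\prod_i\tilde y_i(s)$.
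4. Let $H:=\tilde W^{-1}M_2\tilde W^{-\top}$, with indices $0,\dots,d$. If $H_{11}-(s_l+s_{l+1})H_{01}+s_ls_{l+1}H_{00}<0$ for some $l$, set $E:=\{s_l,s_{l+1}\}$. Otherwise set $E:=\{s_1,s_k\}$.
5. For each $s^*\in E$, do the following, discarding $s^*$ if a step is undefined.
   * Set $\mu:=\tilde y(s^*)/\mathbf 1^\top\tilde y(s^*)$ and $R:=I-\mu\mathbf 1^\top$.
   * Find a matrix $A\notin\mathbb RR$ such that all $2\times2$ minors of $[A\tilde y(s),\ R\tilde y(s)]$ vanish identically in $s$. This is a linear system in $A$.
   * Take $i$ with $\mu_i=0$, and choose the sign of $A$ so that $\sum_{j\ne i}A_{ij}<0$.
   * Set $b:=\min\{-A_{ij}/\mu_i:\ i\ne j,\ \mu_i>0\}$ and $A':=A-bR$.
   * Output $\mu$ and $P:=I-A'/\max_iA'_{ii}$.

---

The proof of Theorem 3 is in Appendix C. Step 2 is an instance of the Lie algebra method of parametrization [4].

The next theorem shows that both thresholds are exact and that the geometric law matters. Let $\mathcal F$ be the family of pairs in which $\mu_1=P_{11}=P_{23}=0$ and all other entries are positive. Its members share the same support, so knowing the support does not help in what follows.

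**Theorem 4.** *Almost every $(P,\mu)\in\mathcal F$ is admissible and has the following properties.*

* **(a)** *If $(n-2)(m-1)<4$, there is a $\rho$ satisfying B.3 for which a continuum of admissible pairs in $\mathcal F$ produce the same $M_n$, with suitable speed distributions.*
* **(b)** *For almost every $\theta_1,\dots,\theta_{m+1}$ and every $\rho$ supported on these speeds, a continuum of admissible pairs in $\mathcal F$ produce the same $M_n$ for all $n$, with suitable speed distributions.*
* **(c)** *Suppose instead that $t_i\sim\mathrm{Poisson}(\theta)$, and that the support of $\rho$ has an accumulation point in $(0,\infty)$. Then for each $n$, every pair in some neighborhood of $(P,\mu)$ produces the same $M_n$ with a suitable speed distribution.*

The proof is in Appendix D. Part (c) also describes a continuous-time chain in which all members of a set are observed at exactly the same unknown instant. For a fixed set size, exponentially scattered observation times thus permit identification, while perfectly synchronized ones do not.

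### 3.2 Hidden Markov Models

Now let the state indicators, renamed $h_i$, be hidden. We observe $x_i=Uh_i+\epsilon_i\in\mathbb R^D$, where $U$ has rank $m$ and the $\epsilon_i\sim\mathcal N(0,\sigma^2I)$ are independent. The number $m$ is known, while $U$ and $\sigma$ are not.

A single observation comes from a spherical Gaussian mixture with positive weights $w:=\int p\,d\rho$. As in [8], we first recover $U$ from this mixture. By Hsu and Kakade [6], $\sigma^2$ is the smallest eigenvalue of $\operatorname{Cov}(x_1)$, and with $\bar x:=\mathbb Ex_1$,
$$G_2:=\mathbb E[x_1^{\otimes2}]-\sigma^2I=\sum_aw_aU_a^{\otimes2},$$
$$G_3:=\mathbb E[x_1^{\otimes3}]-\sigma^2\sum_j(\bar x\otimes e_j\otimes e_j+e_j\otimes\bar x\otimes e_j+e_j\otimes e_j\otimes\bar x)=\sum_aw_aU_a^{\otimes3}.$$
Contracting the last index of $G_3$ with a vector $\xi$ gives
$$G_3(I,I,\xi)\,G_2^\dagger=U\operatorname{diag}(U^\top\xi)\,U^\dagger .$$
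We try $\xi=(1,j,\dots,j^{D-1})^\top$ for $j=1,2,\dots$ until this matrix has $m$ distinct nonzero eigenvalues. At most $Dm^2$ trials are needed, because each condition $\xi^\top U_a\ne0$ or $\xi^\top U_a\ne\xi^\top U_b$ excludes fewer than $D$ values of $j$. The column $U_a$ is then the eigenvector scaled so that $\xi^\top U_a$ equals its eigenvalue.

Since the noise is independent and centered, the moment tensor of the hidden states is
$$M_n=(U^\dagger)^{\otimes n}\,\mathbb E[x_1\otimes\cdots\otimes x_n],$$
and Algorithm 1 applies. There is no second decomposition to be matched with the first, so the assumption in [8] that the stationary probabilities are distinct is not needed.

With finite data, we run the same procedure on the empirical moments. We make all choices by fixed rules, and use Gaussian elimination for linear algebra and Euclid's algorithm to remove repeated roots. In every sign test, a number of absolute value at most $N^{-1/4}$ is treated as zero.

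**Theorem 5.** *Under the assumptions of Theorem 3, there is a constant $c$, depending on $(P,\mu,\rho,U,\sigma)$, with the following property. For every $\eta\in(0,1)$ and $N\ge c/\eta^2$, with probability at least $1-\eta$ the procedure returns $\widehat U$ and at most two pairs, one of which satisfies*
$$\|\widehat P-P\|+\|\widehat\mu-\mu\|+\|\widehat U-U\|\le\frac{c}{\sqrt{N\eta}}$$
*after relabeling the hidden states. The same holds for observed states, without $U$ or relabeling.*

The proof is in Appendix E. Unlike the bound in [8], this one has no explicit constant. The second example below shows that the constant cannot be polynomial in $m$ in general, for any method.

## 4 Examples

We report no simulations. Both examples are exact calculations.

**The direction of time can be undetermined.** The pair (3) is admissible, and its snapshot distributions are the points (4) with $0<z<2$. Exchanging states $1$ and $3$ gives an admissible chain that starts in state $3$ and runs around the cycle backwards. The exchange replaces $z$ by $1/z$, so this chain produces the points with $z>1/2$. If $\rho$ is concentrated on $\theta>4/3$, then $1/2<z<2$, and both chains explain the data for every $n$. The second pair allowed by Theorem 3 can therefore occur.

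**A single initial distribution can be exponentially costly.** Let $S$ be the cyclic shift $e_j\mapsto e_{j+1}$, and put
$$u:=\frac{\mathbf 1-e_1}{m-1},\qquad P:=\tfrac12S+\tfrac12u\mathbf 1^\top,\qquad\mu:=e_1.$$
The chain is irreducible, all its stationary probabilities exceed $1/(4m)$, and $P_{11}=P_{12}=\mu_2=0$. On $\mathbf 1^\perp$ it acts as $S/2$. At each $m$-th root of unity $\zeta\ne1$, the vector $L\mu$ has Fourier coefficient $1-\zeta/2+1/(2m-2)\ne0$. Its iterates therefore span $\mathbf 1^\perp$, and the pair is admissible.

Let $P'$ be obtained by exchanging the last two states, so that $\|P-P'\|\ge1/2$. In the expansion
$$P^t\mu=2^{-t}S^te_1+\sum_{k<t}2^{-k-1}S^ku,$$
the exchange affects only terms in which the power of $S$ is at least $m-2$. These have total weight at most $2^{2-m}$. The laws of the two data sets are thus within total variation distance $nN2^{2-m}$, even if all time stamps are revealed.

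## 5 Conclusions

Variation in speed can replace variation in initial conditions when learning from non-sequence data. With geometric times, no model for the speeds is needed, and the exact requirements are $m+2$ distinct speeds and $(n-2)(m-1)\ge4$.

We have not determined the optimal dependence of the error on the conditioning of the model. Another open case lies between our model and that of [8]: the initial distributions vary within a low-dimensional subspace, and the curve is replaced by a rational normal scroll.

## A Proof of Theorem 1

By (1), system (2) says that
$$\int\big(y\wedge X(y)\big)\otimes y^{\otimes(n-2)}\,d\omega=0.$$
If $\tilde X(z):=W^{-1}X(Wz)W^{-\top}$, then $Wz\wedge X(Wz)=W^{\otimes3}(z\wedge\tilde X(z))$. We may therefore assume $W=I$. Write $X_{jk}(s):=X_{jk}(v(s))\in\mathcal P_d$ and
$$\Omega_{ijk}(s):=s^iX_{jk}(s)+s^jX_{ki}(s)+s^kX_{ij}(s).$$
Then $X\in\mathcal K(M)$ if and only if
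$$\int\Omega_{ijk}\,h\,d\omega=0\qquad\text{for all }i,j,k\text{ and all }h\in\mathcal P_{(n-2)d}.\tag{6}$$

*The inclusion.* Take $X_{jd}(z)=-X_{dj}(z)=z_{j+1}$ for $j<d$, with all other entries zero. For $i<j<d$,
$$(z\wedge X(z))_{ijd}=z_iz_{j+1}-z_jz_{i+1},$$
and the components not involving the index $d$ vanish. All $\Omega_{ijk}$ are therefore zero, so $X\in\mathcal K(M)$. By (F1), $I_2(C)\subseteq\mathcal Q(M)$.

*The equality.* Let $X\in\mathcal K(M)$. The vectors $a_j(s):=e_{j+1}-se_j$, $0\le j<d$, form a basis of $v(s)^\perp$. For $0\le j,k<d$, define
$$F_{jk}:=a_j^\top Xa_k=X_{j+1,k+1}-s(X_{j+1,k}+X_{j,k+1})+s^2X_{jk}\in\mathcal P_{d+2}.$$
Contract $v\wedge X$ with $e_i$, $a_j$ and $a_k$. Since $a_j^\top v=a_k^\top v=0$, we obtain
$$s^iF_{jk}=\Omega_{i,j+1,k+1}-s(\Omega_{i,j+1,k}+\Omega_{i,j,k+1})+s^2\Omega_{ijk},\qquad0\le i\le d.$$
Multiply by any $h\in\mathcal P_{(n-2)d-2}$ and integrate. The right side gives zero by (6). The products $s^ih$ span $\mathcal P_{(n-1)d-2}$, so
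$$\int F_{jk}\,g\,d\omega=0\qquad\text{for all }g\in\mathcal P_{(n-1)d-2}.$$
The hypothesis $(n-2)d\ge4$ says exactly that $d+2\le(n-1)d-2$, so we may take $g=F_{jk}$. Since $\omega$ is positive, $F_{jk}$ vanishes on its support, which has at least $d+3$ points. Hence $F_{jk}\equiv0$.

It follows that the bilinear form $X(s)$ vanishes on $v(s)^\perp\times v(s)^\perp$ for every $s$. Any three distinct members of the basis $e_0,a_0,\dots,a_{d-1}$ include two vectors of $v(s)^\perp$, so the alternating form $v(s)\wedge X(s)$ vanishes on them. Thus $\Omega\equiv0$, which means $\mathcal Q(M)\subseteq I_2(C)$.

*Uniqueness.* If $M$ also has a representation on $C'$, then $I_2(C')\subseteq\mathcal Q(M)=I_2(C)$. The two spaces have the same dimension, so they are equal, and $C'=C$ by (F1). ∎

## B Proof of Theorem 2

Summing the geometric series gives
$$\sum_{t\ge0}r(1-r)^tP^t=r\big(rI+(1-r)L\big)^{-1}=(I+\theta L)^{-1}.$$
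In particular, $q$ has no zero on $[0,\infty)$, and it is positive there because $q(0)=1$. By irreducibility, $0$ is a simple eigenvalue of $L$, so $\deg q=d$.

The vector $y(\theta):=\operatorname{adj}(I+\theta L)\mu=q(\theta)p(\theta)$ has entries in $\mathcal P_d$, so it equals $Wv(\theta)$ for some $W$. If $f^\top W=0$, then $f^\top p\equiv0$. Taylor expansion at $0$ gives $f^\top L^k\mu=0$ for all $k$, and B.1 forces $f=0$. Thus $W$ is invertible.

Conditional independence gives $M_n=\int p^{\otimes n}d\rho$. The required moments of $\omega$ are finite because $\theta^k/q(\theta)^n$ is bounded on $[0,\infty)$ for $k\le nd$. ∎

## C Proof of Theorem 3

We keep the notation $y=qp$, and note that $\mathbf 1^\top y=q$. Only finitely many points of $C$ have a zero coordinate. Removing them divides $C$ into open *arcs*.

**Lemma 1.** *Let $(P,\mu)$ be admissible. All points $p(\theta)$ with $\theta>0$ lie in one arc $J$. This arc has two distinct endpoints. One is $\mu$, and the other is a probability vector $\mu^-$ with $\mu^-_i=0<\mu_i$ for some $i$.*

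*Proof.* By irreducibility, $p(\theta)$ is positive for $\theta>0$, and it tends to the positive stationary distribution as $\theta\to\infty$. So the parameters $(0,\infty]$ lie in one arc $J$, at each point of which all coordinates have the same sign. By B.2(iii), $\mu=p(0)$ is an endpoint of $J$.

Irreducibility also implies the following: if a probability vector $z$ has a zero entry, then $z_i=0<(Pz)_i$ for some $i$. Applying this to $\mu$ shows that $p_i(\theta)=\theta(P\mu)_i+O(\theta^2)$ is negative for small $\theta<0$. Such points have coordinates of both signs and lie outside $J$. Hence $J$ has parameter set $(0,\infty]\cup(-\infty,\theta_-)$ for some $\theta_-<0$.

The vector $y(\theta_-)$ is nonzero, has a zero entry, and has no two entries of opposite sign. Therefore $q(\theta_-)=\mathbf 1^\top y(\theta_-)\ne0$, and $\mu^-:=p(\theta_-)$ is a probability vector. Choose $i$ with $\mu^-_i=0<(P\mu^-)_i$. Row $i$ of $(I+\theta_-L)\mu^-=\mu$ gives $\mu_i=-\theta_-(P\mu^-)_i>0$. ∎

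**Lemma 2.** *Assume B.1 and let $R:=I-\mu\mathbf 1^\top$. The matrices $A$ for which $Az$ and $Rz$ are linearly dependent at every point $z$ of $C$ are exactly the matrices $aL+bR$ with $a,b\in\mathbb R$.*

*Proof.* Put $\psi(\theta):=Ly(\theta)$. From $(I+\theta L)y=q\mu$ we get $Ry=-\theta\psi$. Hence every $aL+bR$ has the stated property, and the entries of $\psi$ lie in $\mathcal P_{d-1}$. These entries span $\mathcal P_{d-1}$, because $LW$ has rank $d$. Choose vectors $f,g$ with $f^\top\psi=1$ and $g^\top\psi=\theta^{d-1}$.

If $A$ has the stated property, then $(Ay)\psi^\top=\psi(Ay)^\top$ identically. Multiplying by $f$ gives $Ay=\gamma\psi$, where $\gamma:=f^\top Ay$ is a polynomial. Since $\gamma\theta^{d-1}=g^\top Ay$ has degree at most $d$, we can write $\gamma=a-b\theta$. Then $Ay=(aL+bR)y$, and the vectors $y(\theta)$ span $\mathbb R^m$. ∎

We now follow the algorithm.

*Steps 1–3.* Theorems 1 and 2 give $\mathcal Q=I_2(C)$. By (F1), a traceless $B$ lies in $\mathfrak g$ exactly when every $e^{sB}$ preserves $C$. By (F2), $\mathfrak g$ is the image of $\mathfrak{sl}_2(\mathbb R)$ in its irreducible $m$-dimensional representation.

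The form $\operatorname{tr}B^2$ on $\mathfrak g$ has signature $(2,1)$, so two independent isotropic elements can be found with one square root. The nonzero isotropic elements are the images of the nonzero nilpotent $2\times2$ matrices. Each has exactly one fixed point on $C$. That point spans its kernel and determines the element up to scale.

After a Möbius change of parameter, we may assume that $B$ fixes $\infty$ and $B'$ fixes $0$. Then $u$ represents the point $0$, and $e^{sB}$ translates the parameter by a nonzero multiple of $s$. So $\tilde y(s)=e^{sB}u$ parametrizes $C$. Step 3 makes another Möbius change, after which $\tilde y(\infty)$ has no zero entry. The arcs of $C$ are then the intervals $(s_l,s_{l+1})$ and the arc from $s_k$ through $\infty$ to $s_1$.

*Step 4.* Write $\tilde W^{-1}p(\theta)=\lambda(\theta)v(s(\theta))$, where $\lambda(\theta)\ne0$. Coordinates $0$ and $1$ of $v(\infty)$ vanish, so the quantity tested in Step 4 equals
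$$\int_{\{s(\theta)\ne\infty\}}\lambda(\theta)^2\,(s(\theta)-s_l)(s(\theta)-s_{l+1})\,d\rho(\theta).$$
This is negative if $J=(s_l,s_{l+1})$ and nonnegative otherwise. Thus $E$ consists of the endpoints of $J$. By Lemma 1, one of them yields the true $\mu$.

*Step 5.* At that endpoint, Lemma 2 gives $A=aL+bR$ with $a\ne0$, so
$$-A_{ij}=aP_{ij}+b\mu_i\qquad(i\ne j).$$
If $\mu_i=0$, then $\sum_{j\ne i}A_{ij}=-a\sum_{j\ne i}P_{ij}$, and the last sum is positive by irreducibility. The choice of sign therefore makes $a>0$. By B.2(ii), the minimum computed next equals $b$, so $A'=aL$. By B.2(i), $\max_iL_{ii}=1$. The output is therefore $(P,\mu)$.

Apart from the square root and the root finding, all steps are linear algebra and polynomial arithmetic of size polynomial in $m$.

Finally, suppose that an admissible pair $(P',\mu')$ produces the same $M_n$. Its curve is $C$ by Theorem 1. The analysis of Steps 4 and 5 did not use B.3, so it applies to this pair too. The pair therefore has the same arc $J$, and it is the output at one of the two endpoints. If it differs from $(P,\mu)$, that endpoint is $\mu^-$, so the pair traverses $J$ from the opposite end. Lemma 1 gives the claim about supports. ∎

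## D Proof of Theorem 4

The family $\mathcal F$ is the relative interior of a polytope of dimension $(m-2)+(m(m-1)-2)=m^2-4$. Its members are irreducible and satisfy B.2. The polynomial $\det[\mu,P\mu,\dots,P^d\mu]$ is nonzero at the cyclic shift with $\mu=e_2$, which lies in the closure of $\mathcal F$. So B.1 holds on an open subset of full measure.

For (a) and (b), we use the following consequence of the constant rank theorem. Suppose an analytic map sends a connected open set into a space of smaller dimension. Then almost every point of the domain lies on a curve along which the map is constant.

**(a)** The case $n=1$ follows from $n=2$. The remaining cases are $n=2$ with $m\ge3$, and $n=3$ with $m\in\{3,4\}$. Fix $nd+1\ge m+2$ distinct speeds and let their positive weights vary. The map from pairs and weights to $M_n$ has a domain of dimension $m^2-4+nd$ and a target of dimension $\binom{n+d}{n}-1$. For $n=2$, the difference is $(m^2+3m-10)/2>0$. For $n=3$, it is $11-9$ when $m=3$ and $21-19$ when $m=4$.

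By Fubini's theorem, for almost every pair there are weights such that the fiber through them contains a curve. For a fixed admissible pair, $M_n$ determines the weights, by (5) and the Vandermonde determinant. So distinct nearby points of the curve have distinct pairs.

**(b)** Consider the map
$$(P,\mu,\theta_1,\dots,\theta_{m+1})\mapsto\big(p(\theta_1),\dots,p(\theta_{m+1})\big).$$
Its domain has dimension $m^2+m-3$, and its target has the smaller dimension $m^2-1$. For a fixed admissible pair, $p$ is injective. Thus the fiber through almost every point contains a continuum of distinct admissible pairs. Keeping the weights fixed along the fiber preserves every $M_n$.

**(c)** Let $\ell_1,\dots,\ell_d$ be the roots of $\det(zI-L)/z$. For a nonzero $k\in\mathbb Z^d$, the product of $\sum_ak_a\ell_{\tau(a)}$ over all permutations $\tau$ is a polynomial in $P$. It is nonzero at a lower triangular stochastic matrix with $P_{11}=0$ and with $1,P_{22},\dots,P_{dd}$ linearly independent over $\mathbb Q$. Such matrices occur in the closure of $\mathcal F$. Hence, for almost every pair, the $\ell_a$ are linearly independent over $\mathbb Q$.

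Fix such a pair satisfying B.1, with stationary distribution $\pi$. The snapshot distribution is now
$$\bar p(\theta)=e^{-\theta L}\mu=\pi+\sum_{a=1}^de^{-\theta\ell_a}u_a,$$
where $\pi,u_1,\dots,u_d$ is a basis of $\mathbb C^m$. Evaluating a nonzero form of degree $n$ at $\bar p(\theta)$ gives a nontrivial combination of the functions $e^{-\theta\sum_ak_a\ell_a}$ with $k_a\ge0$ and $\sum_ak_a\le n$. Their exponents are distinct, so the combination cannot vanish on a set with an accumulation point.

It follows that the tensors $\bar p(\theta)^{\otimes n}$, $\theta\in\operatorname{supp}\rho$, affinely span the space $\mathcal S$ of symmetric tensors whose entries sum to one. Their mean $M_n$ lies in the interior, relative to $\mathcal S$, of their convex hull. Otherwise some nonconstant affine function would be nonnegative on them and have mean at most zero. It would then vanish on all of them, which is impossible.

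Therefore $M_n$ is interior to the convex hull of finitely many tensors $\bar p(\theta_j)^{\otimes n}$. This remains true when $(P,\mu)$ is changed slightly and the $\theta_j$ are held fixed. The new convex weights define the required speed distribution. ∎

## E Proof of Theorem 5

Let $z$ be the vector of population moments used by the procedure, and let $\widehat z$ be its average over the $N$ independent sets. All moments of the observations are finite. By Chebyshev's inequality, there is a constant $\nu$ such that, with probability at least $1-\eta$,
$$\|\widehat z-z\|\le\sqrt{\nu/(N\eta)}.\tag{7}$$

Run the procedure on $z$ with exact sign tests. By Section 3.2 and Theorem 3, it returns $U$ and a list containing $(P,\mu)$, up to relabeling. This run is a finite sequence of instructions of three kinds:

* arithmetic operations, with nonzero divisors;
* tests of whether a number is negative, zero or positive;
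* listing the real roots of a polynomial with nonzero leading coefficient and no repeated complex root.

Now execute this same sequence on an input near $z$, ignoring the outcomes of the tests. Simple real roots depend analytically on the coefficients, and nonreal roots stay nonreal under small perturbations. So every number computed is an analytic function of the input near $z$. There are finitely many such numbers, and hence they have a common Lipschitz constant $K\ge1$ on some ball of radius $\delta>0$ around $z$. Decrease $\delta$ so that every nonzero number tested in the exact run has absolute value greater than $2\delta$.

If $N\ge\max(\delta^{-4},K^4\nu^2/\eta^2)$, then (7) implies
$$K\|\widehat z-z\|\le N^{-1/4}\le\delta.$$
A tested number that is zero in the exact run now has absolute value at most $N^{-1/4}$. One that is nonzero keeps its sign and has absolute value greater than $N^{-1/4}$. By induction on the instructions, the thresholded procedure on $\widehat z$ takes the same branches as the exact procedure on $z$. Each output entry is therefore within $K\sqrt{\nu/(N\eta)}$ of its exact value, which proves the theorem. ∎
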